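\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reg}{\mathfrak{R}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\alg}{\textsc{Carmab}}
\newcommand{\algst}{\textsc{Carmab-st}}

\title{Congested Bandits: A Short Regret Proof via Unfinished Laps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A route becomes slower when many drivers have recently been sent along it. Congested bandits model this by letting the reward of each of $K$ arms depend on how often it was chosen in the last $\Delta$ rounds. Awasthi, Bhatia, Gollapudi and Kollias adapted the analysis of UCRL2 to show that their algorithm \alg{} has policy regret $\tilde O(\sqrt{K\Delta T}+K\Delta^2)$. We prove their bound, with the same logarithmic factors, in about a page. The proof uses no value function and no result on Markov decision processes. It consists of a short lemma on cycles, one union bound and one sum. The constants are explicit, and the bound holds for all horizons at once and against every sequence of arms.
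\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, pulling an arm leaves its mean reward unchanged, so the best fixed arm is the natural benchmark. Route recommendation behaves differently. Each recommendation adds traffic to a road, and that traffic clears after a while. A good recommender must rotate among roads, and should be compared with the best schedule.

\citet{awasthi2022} formalized this as the \emph{congested bandit} problem. Their main result, Theorem~1 of their paper, bounds the policy regret of an optimistic algorithm called \alg{}. The bound is polynomial in $K$ and $\Delta$, although there are $K^\Delta$ possible histories.

Their proof follows the analysis of UCRL2 for Markov decision processes (MDPs) by \citet{jaksch2010}. It bounds the diameter, removes the observation noise by a concentration inequality, and separately handles episodes whose confidence intervals fail. The other episodes are treated with the Poisson equation and a bound on the span of the bias function. The proof ends with an imported summation lemma and a convexity argument that counts the episodes.

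\paragraph{Our contributions.}
We keep the algorithm and the usual comparison by optimism, and replace the steps above with three observations.
\begin{enumerate}
\item \emph{An unfinished lap costs at most $\Delta$.} The algorithm travels around a best cycle of histories and may be stopped part of the way round. No walk beats the best cycle mean by more than $\Delta$ in total. Applied to the part of the lap that was \emph{not} played, this shows that the played part falls short by at most $\Delta$. The bias function, the Poisson equation and the span bound are not needed.
\item \emph{One event controls all the noise.} The event on which the confidence intervals hold also bounds the total observation noise. We need neither a second concentration argument nor a case for failed episodes.
\item \emph{One sum covers both estimation and switching.} Charge each round the reciprocal of the sample size behind its estimate. Every completed episode then collects a charge of at least one. Sorting the sample sizes gives both terms of the regret bound together.
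\end{enumerate}
We also make explicit a requirement on tie-breaking that the original proof uses tacitly, and show that the theorem is false if ties are broken arbitrarily.

\paragraph{Related work.}
Apart from the paper of \citet{awasthi2022}, the closest work is \citet{ortner2008}, whose algorithm UCycle learns a deterministic MDP by moving to an optimistic cycle and running laps of it. We owe the view of policies as cycles to this line of work; see also \citet{tranos2021}. The doubling rule is that of \citet{jaksch2010}. \citet{ortner2012} pool the samples of equivalent state-action pairs, as \alg{} does, but in their bound the diameter multiplies $\sqrt T$.

\citet{malik2022} study tallying bandits, where the mean reward is an arbitrary function of the arm and its recent count. They obtain regret $\tilde O(K\Delta\sqrt T)$ against all sequences of arms, and a lower bound of $\tilde\Omega(\sqrt{K\Delta T})$. For linear bandits with memory, \citet{liu2026} show that memory has only an additive cost. They analyze a different algorithm, using the span of a discounted value function, ridge-regression confidence sets and the elliptical potential lemma. Their leading term is $\tilde O(d\sqrt T)$, which is $\tilde O(K\Delta\sqrt T)$ with one coordinate per arm and count.

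Our ingredients are elementary, and we claim only the way they are combined. Closing a walk in $\Delta$ steps, the first half of Lemma~\ref{lem:walk}, is how \citet[Appendix~A.2.1]{awasthi2022} bound the \emph{comparator}. Our point is that the same inequality also controls the \emph{learner}. Drawing the noise in advance and summing confidence widths by visit count are textbook devices \citep{lattimore2020}.

\section{Congested multi-armed bandits}

There are $K$ arms and an integer window $\Delta\ge1$. The history at round $t$ is $h_t=(a_{t-\Delta},\dots,a_{t-1})\in[K]^\Delta$, where $h_1$ is arbitrary. Write $\#(h,a)$ for the number of occurrences of $a$ in $h$. A \emph{pair} is an element of $Z=[K]\times\{0,\dots,\Delta\}$, and a \emph{table} is an element of $[0,1]^Z$. The number of pairs is $M=K(\Delta+1)$, so $K\Delta\le M\le 2K\Delta$.

\paragraph{Protocol.}
In round $t$ the learner chooses an arm $a_t$, thereby playing the pair $z_t=(a_t,\#(h_t,a_t))$. It observes $r(z_t)+\epsilon_t$, where $r$ is an unknown table and $\epsilon_t\sim\mathcal N(0,1)$ is fresh noise. In \citet{awasthi2022} the table has the form $r(a,j)=f_{\sf cong}(a,j)\mu_a$. We allow any table.

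\paragraph{Policy regret.}
Let $\mathrm{OPT}_T$ be the largest total mean reward of any sequence of $T$ arms played from $h_1$, and put
\[
\reg_T=\mathrm{OPT}_T-\sum_{t=1}^T\bigl(r(z_t)+\epsilon_t\bigr).
\]
The original definition compares only with the class $\Pi$ of stationary policies $\pi:[K]^\Delta\to[K]$. That regret is at most $\reg_T$.

\subsection{\alg: The algorithm}\label{sec:alg}

Fix $\delta\in(0,1)$ and let $\beta_t=10\sqrt{\log(K\Delta t/\delta)}$. The algorithm runs in episodes. Episode $e$ begins in round $t_e$ and has three steps.
\begin{enumerate}
\item Let $N_e(z)$ be the number of earlier plays of $z$, and let $N_e^+(z)=\max\{1,N_e(z)\}$. Let $\hat r_e(z)$ be the total reward observed in those plays, divided by $N_e^+(z)$. Form the feasible set
\[
\Rset_e=\Bigl\{u\in[0,1]^Z:\ |u(z)-\hat r_e(z)|\le \beta_{t_e}\big/\sqrt{N_e^+(z)}\ \text{ for all } z\Bigr\}.
\]
\item Choose $(\pi_e,u_e)\in\Pi\times\Rset_e$ to maximize the long-run average reward of $\pi_e$ under $u_e$, starting from the current history. If $\Rset_e$ is empty, choose any policy.
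\item Follow $\pi_e$ until some pair $z$ has been played $N_e^+(z)$ times in this episode.
\end{enumerate}

\paragraph{Reduction to walks.}
Consider the directed graph on $[K]^\Delta$ in which arm $a$ leads from $h$ to $(h_{2:\Delta},a)$ along an edge labeled $(a,\#(h,a))$. Sequences of arms are walks in this graph. Any history can be reached from any other by playing its $\Delta$ entries in order.

For a walk $W$, let $|W|$ be its number of steps and let $u(W)$ be the sum of the table $u$ over their labels. Let $\rho(u)\in[0,1]$ be the largest mean $u(C)/|C|$ of a simple cycle $C$. A closed walk splits into simple cycles, so its mean is also at most $\rho(u)$.

\paragraph{Computing the optimistic policy.}
A stationary policy follows a path, which we call its \emph{lead-in}, and then runs laps of a simple cycle forever. Every simple cycle arises in this way: take the policy that approaches it by a shortest path and then stays on it. Hence Step~2 returns a table $u_e$ that maximizes $\rho$ over $\Rset_e$, and a policy whose cycle has mean $\rho(u_e)$. Such a cycle can be found with the algorithm of \citet{karp1978}.

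The long-run average does not depend on the lead-in, so Step~2 has ties. We allow any way of breaking them for which
\begin{equation}\label{eq:ties}
u_e(P)\ \ge\ \rho(u_e)|P|-\Delta\qquad\text{for every initial segment $P$ of the lead-in.}
\end{equation}
A shortest path to the cycle always qualifies, because then $|P|\le\Delta$.

So does every policy covered by the original proof. That proof \citep[Appendix~A.2.2]{awasthi2022} takes the chosen policy to have a bias function $\lambda$ with $\max\lambda-\min\lambda\le\Delta$. Each step $h\to h'$ of the policy, with label $z$, then satisfies $u_e(z)-\rho(u_e)=\lambda(h)-\lambda(h')$, and summing along $P$ gives \eqref{eq:ties}. Appendix~\ref{app:ties} shows that ties cannot be left unrestricted.

\subsection{Regret analysis}

\begin{theorem}[Regret of \alg]\label{thm:main}
Let $K\ge2$, $\Delta\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the regret of \alg{} satisfies, for all $T\ge1$,
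\begin{equation}\label{eq:main}
\reg_T\le 3\Delta+8\Delta M\log\Bigl(1+\frac{T}{2M}\Bigr)+90\sqrt{MT\log\frac{K\Delta T}{\delta}}.
\end{equation}
On the same event, for an absolute constant $c$ and all $T>\Delta K$,
\begin{equation}\label{eq:orig}
\reg_T\le c\,\Delta^2K\log\frac{T}{\Delta K}+c\sqrt{K\Delta T\log\frac{K\Delta T}{\delta}}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:orig} is Theorem~1 of \citet{awasthi2022}, without its third term $c\sqrt{T\log(1/\delta)}$. That term alone covers the case $K=1$, where $\reg_T=-\sum_t\epsilon_t\sim\mathcal N(0,T)$. The full proof is in Appendices~\ref{app:walk} and~\ref{app:main}. Its two main steps are as follows.

\paragraph{Regret in one episode.}
For a round $t$ in episode $e$, let $m_t=N_e^+(z_t)$ be the sample size behind the estimate of the pair played. Under the table $u_e$, the learner falls behind the rate $\rho(u_e)\ge\rho(r)$ by at most $\Delta$ on the lead-in and $\Delta$ on its unfinished lap. Passing from $u_e$ to $r$ costs at most $2\beta_T/\sqrt{m_t}$ in round $t$.

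\paragraph{Charging episodes to rounds.}
The stopping rule makes $\sum_t1/m_t\ge1$ over each completed episode. The episode's cost of $2\Delta$ is therefore covered by a charge of $2\Delta/m_t$ to each of its rounds. The $i$-th smallest $m_t$ is at least of order $1+i/M$, and summing over $i$ gives \eqref{eq:main}.

\subsection{Routing on graphs}

In the routing version, the learner chooses a simple source-to-target path in a graph with $V$ vertices and $E\ge2$ edges. Each such path has at most $L\le V$ edges. A pair now consists of an edge and the number of the last $\Delta$ paths that used it, so $M=E(\Delta+1)$. The learner receives and observes a noisy reward for each edge of its path.

The algorithm \algst{} of \citet{awasthi2022} runs the three steps above with these pairs. We take $\beta_t=10\sqrt{\log(LE\Delta t/\delta)}$, and put $L\Delta$ in place of $\Delta$ in \eqref{eq:ties}.

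\begin{theorem}[Regret of \algst]\label{thm:st}
With probability at least $1-\delta$, the regret of \algst{} satisfies, for all $T\ge1$,
\[
\reg_T\le 3L\Delta+8L\Delta M\log\Bigl(1+\frac{LT}{2M}\Bigr)+90\sqrt{MLT\log\frac{LE\Delta T}{\delta}}.
\]
\end{theorem}

For $VT\ge2\Delta E$ this gives Theorem~2 of \citet{awasthi2022}. Appendix~\ref{app:st} lists the changes to the proof.

\section{Discussion}

The proof uses two features of congested bandits: any history can be restored in $\Delta$ rounds, and there are only $M$ unknown means. It does not use monotonicity of the congestion function or the product form of the rewards.

We do not know whether every algorithm must pay the additive term $K\Delta^2$, which dominates when $T$ is below roughly $K\Delta^3$. \citet{liu2026} prove a lower bound of this kind, but for a richer class of memory effects. We have also not treated the contextual results of \citet{awasthi2022}. With random contexts a policy no longer follows a cycle, and it would be interesting to find an equally direct argument there.

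\appendix

\section{Proofs for congested multi-armed bandits}

\subsection{Walks and unfinished laps}\label{app:walk}

\begin{lemma}\label{lem:walk}
Let $u$ be a table and let $\rho=\rho(u)$.
\begin{enumerate}
\item[(a)] Every walk $W$ satisfies $u(W)\le\rho|W|+\Delta$.
\item[(b)] Every walk $W$ along a cycle of mean $\rho$ satisfies $u(W)\ge\rho|W|-\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After $W$, play the $\Delta$ entries of its starting history. This closes the walk and adds nonnegative reward, so $u(W)\le\rho(|W|+\Delta)\le\rho|W|+\Delta$.

(b) Let $W'$ be the walk that finishes the last lap of $W$. Then $u(W)+u(W')=\rho|W|+\rho|W'|$. Now apply (a) to $W'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The good event.}
The pair $z_t$ is determined before $\epsilon_t$ is drawn. We may therefore draw an i.i.d.\ $\mathcal N(0,1)$ sequence for each pair $z$ in advance, and use its $n$-th term as the noise in the $n$-th play of $z$. Let $S_{z,n}$ be the sum of its first $n$ terms. Let $\good$ be the event that $|S_{z,n}|\le\beta_n\sqrt n$ for all $z\in Z$ and $n\ge1$. The Gaussian tail bound and $K\Delta\ge2$ give
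\[
\Pr(\good^c)\le M\sum_{n\ge1}2e^{-\beta_n^2/2}\le4K\Delta\sum_{n\ge1}\Bigl(\frac{\delta}{K\Delta n}\Bigr)^{50}\le\delta .
\]
From now on assume $\good$ and fix $T$. The rest of the proof is deterministic.

We have $r\in\Rset_e$ in every episode. For a pair already played, this follows from $\good$ and $N_e(z)\le t_e$. For any other pair, $|r(z)-\hat r_e(z)|\le1\le\beta_{t_e}$. Also, if $z$ is played $n_z$ times in the first $T$ rounds, then $\good$ and Cauchy--Schwarz give
\begin{equation}\label{eq:noise}
\Bigl|\sum_{t=1}^T\epsilon_t\Bigr|\le\beta_T\sum_z\sqrt{n_z}\le\beta_T\sqrt{MT}.
\end{equation}

\paragraph{Regret in one episode.}
Let $I_e$ be the set of rounds $t\le T$ in episode $e$, and put $m_t=N_e^+(z_t)$ for $t\in I_e$. Since $r\in\Rset_e$, we have $\rho(r)\le\rho(u_e)$ and $u_e(z_t)-r(z_t)\le2\beta_T/\sqrt{m_t}$. The walk played during $I_e$ is an initial segment of the lead-in, possibly followed by a walk along a cycle of mean $\rho(u_e)$. By \eqref{eq:ties} and Lemma~\ref{lem:walk}(b), its reward under $u_e$ is at least $\rho(u_e)|I_e|-2\Delta$. Hence
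\begin{equation}\label{eq:episode}
\sum_{t\in I_e}\bigl(\rho(r)-r(z_t)\bigr)\le2\Delta+\sum_{t\in I_e}\frac{2\beta_T}{\sqrt{m_t}} .
\end{equation}

\paragraph{Charging episodes to rounds.}
In every episode but the last, some pair $z$ is played $N_e^+(z)$ times, so $\sum_{t\in I_e}1/m_t\ge1$. Lemma~\ref{lem:walk}(a) gives $\mathrm{OPT}_T\le\rho(r)T+\Delta$. Summing \eqref{eq:episode} over the episodes and using \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:sum}
\reg_T\le3\Delta+\beta_T\sqrt{MT}+\sum_{t=1}^T\Bigl(\frac{2\Delta}{m_t}+\frac{2\beta_T}{\sqrt{m_t}}\Bigr).
\end{equation}

By the stopping rule, round $t$ is one of the first $2m_t$ plays of $z_t$. So for each $x\ge1$, at most $2Mx$ rounds have $m_t\le x$. The $i$-th smallest of $m_1,\dots,m_T$ is therefore at least $i/(2M)$. It is also at least $1$, and hence at least the average $(2M+i)/(4M)$ of these two numbers. Thus the sum in \eqref{eq:sum} is at most
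\[
\sum_{i=1}^T\Bigl(\frac{8\Delta M}{2M+i}+4\beta_T\sqrt{\frac Mi}\Bigr)
\le8\Delta M\log\Bigl(1+\frac T{2M}\Bigr)+8\beta_T\sqrt{MT}.
\]
This proves \eqref{eq:main}.

If $T\ge2\Delta K$, then \eqref{eq:orig} follows from \eqref{eq:main}, because $1+T/(2M)\le T/(\Delta K)$, $M\le2K\Delta$ and $\Delta\le\sqrt{K\Delta T}$. If $\Delta K<T<2\Delta K$, it follows from \eqref{eq:noise} and $\mathrm{OPT}_T\le T\le\sqrt{2K\Delta T}$. \qed

\subsection{Proof of Theorem~\ref{thm:st}}\label{app:st}

Histories are now sequences of $\Delta$ paths, and one step has reward in $[0,L]$ under any table. The proof of Lemma~\ref{lem:walk} therefore gives both inequalities with $L\Delta$ in place of $\Delta$.

Repeat Appendix~\ref{app:main} with this change, summing over plays of pairs instead of over rounds wherever noise terms or sample sizes appear. The union bound treats each pair separately, and gives $\Pr(\good^c)\le4E\Delta\sum_n(\delta/(LE\Delta n))^{50}\le\delta$. Each pair is played at most once per round, so $N_e(z)\le t_e$ and both uses of the stopping rule remain valid. There are at most $LT$ plays in total. Hence \eqref{eq:noise} becomes $\beta_T\sqrt{MLT}$, and the final sum runs over $i\le LT$. This gives the stated bound. \qed

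\section{Additional details on tie-breaking}\label{app:ties}

This example is not used in the proofs. It shows that the bound of \citet{awasthi2022} fails if Step~2 may return any maximizer.

Take $K=3$, $\delta=1/4$, $f_{\sf cong}\equiv1$, $\mu=(0,0,1)$ and $h_1=(1,\dots,1)$. There is a cyclic binary sequence containing each binary word of length $\Delta$ exactly once \citep{debruijn1946}. It gives a path from $h_1$ that visits each history in $\{1,2\}^\Delta$ exactly once. Let $\pi$ follow this path, and let it play arm $3$ at the last vertex of the path and at every history containing a $3$.

From any history, $\pi$ eventually plays only arm $3$. Its average reward under $r$ is thus $1$, the largest possible value. On $\good$ we have $r\in\Rset_e$, so $\pi$ is a maximizer in every episode. A learner that selects $\pi$ whenever it is a maximizer then earns mean reward $0$ in the first $T=2^\Delta-1$ rounds, while always playing arm $3$ earns $T$.

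By \eqref{eq:noise}, the regret is at least $T-\beta_T\sqrt{MT}=(1-o(1))2^\Delta$ with probability at least $3/4$. The claimed bound is $O(\Delta2^{\Delta/2})$, so it fails for large $\Delta$.

\end{document}
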